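# Fitting Any Fixed Number of Periods to a Densely Observed Event Sequence in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An event with several periods can be modeled as a union of timeslots, that is, of residue classes. Yuan et al. introduced a score for the fit of such a union to a noisy, incomplete sequence of length $n$. They proved that maximizing it is NP-hard with three periods and gave a heuristic with no guarantee. We give an approximation scheme for every fixed number $k$ of periods. Suppose that positive and negative observations each fill an $n^{-o(1)}$ fraction of the sequence. Then a randomized algorithm finds, in time $\exp(n^{o(1)})$, a $k$-period union whose score is within any constant $\varepsilon$ of the best. Nothing is assumed about the noise or the arithmetic of the periods. Once the periods and the numbers of positive and negative observations are given, each timeslot is decided from $n^{o(1)}$ observations. The density condition is sharp: for every $\gamma>0$, approximation at density $n^{-\gamma}$ is NP-hard with three periods. At constant density, and for pairwise coprime periods whose pairwise products are at most $n$, we obtain quasi-polynomial time.

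## 1 INTRODUCTION

Recurring events often follow more than one clock. A clinic may be crowded on a weekly vaccination day and also whenever a 30-day prescription runs out. Its records have gaps and mistakes, and they do not say which cause produced which crowded day. Yuan et al. [19] formalized the task of recovering such patterns: choose residue classes that cover many positive observations and few negative ones.

In this paper we ask whether their objective can be optimized with a guarantee when the number of periods is small, as it is in their experiments. Their hardness proof uses only three periods, which suggests that it cannot. However, almost every observation in that proof is missing. We show that, for approximation, the NP-hardness disappears when observations are dense.

Three difficulties stand in the way.

- **Problem 1: A dense sequence is a sparse constraint system.** Three periods near $\sqrt n$ have about $n^{3/2}$ triples of timeslots, but only $n$ triples meet in the sequence. Methods for dense constraint systems do not apply, and exhaustive search takes time $\exp(\Theta(\sqrt n))$.
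- **Problem 2: Periods interact in groups.** Any subfamily may share a divisor or be nearly commensurate. It may then have many equally good solutions, among which a consistent choice must be made.
- **Problem 3: The noise is arbitrary.** No statistical model separates true timeslots from false ones.

Our starting point is an unknown optimal solution. We run a random process that repeatedly discards the timeslots of some periods and recomputes them from the others. The process nearly preserves the score. We then correlate its random choices so that any small number of them still look independent, while the entire output depends on only $n^{o(1)}$ bits of the starting solution. Trying all values of those bits gives the algorithm.

Our contributions are as follows.

- For fixed $k$ and density $n^{-o(1)}$, we give an approximation scheme with running time $\exp(n^{o(1)})$. For given periods it works locally (Theorem 1).
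- At constant density and accuracy, we obtain quasi-polynomial time for pairwise coprime periods with pairwise products at most $n$ (Theorem 2).
- We show that density $n^{-\gamma}$ makes approximation NP-hard (Theorem 4).
- The method also gives a subexponential scheme for games with a fixed number of provers, one-bit answers, and questions that are linear over $\mathbb F_2$ (Theorem 5).

Section 2 discusses related work and Section 3 states the main results. Section 4 presents the algorithm, Section 5 analyzes it, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Single Period Detection

Li et al. [13] detect one period in an incomplete sequence by folding it. Sublinear tests for periodicity are given in [7, 12] and, for strings with wildcards, in [6]. With a single period each residue can be decided separately, so Problems 1 and 2 do not arise.

### 2.2 Multiple Period Detection

The closest work is that of Yuan et al. [19]. We use their score, and Theorem 4 is a padded form of their reduction. We know of no earlier subexponential approximation scheme for three or more arbitrary periods.

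### 2.3 Dense Constraint Systems

Dense constraint systems are approximated by guessing an optimal solution on a small sample [3, 8, 9], and so are games with independent questions [1]. These results cover pairwise coprime periods when $n$ is at least the product of all of them. Inverse theorems for uniformity norms, such as [15, 18], address related dependent configurations. They produce a structured function with some correlation, whereas we need a nearly optimal solution.

Besides exhaustive sampling, we use ball growing [4], correlated sampling (see [11]), Ruzsa's covering argument and Bohr sets [17], and the local computation model [16]. Section 5.4 uses the fact that a noisy best response maximizes a regularized payoff [10]. Its division of digits among periods resembles protocols for addressing functions [5].

## 3 PROBLEM SETTING AND OBJECTIVE

The input is $O=(o_0,\dots,o_{n-1})$ with $n\ge2$, where $o_t$ is $1$ (the event occurred), $-1$ (it did not) or $0$ (unknown). Let $T_O$ and $F_O$ be the sets of positive and negative timestamps. Both are assumed nonempty.

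**Definition 1.** The *timeslot* $[l:r]$ has period $l$ and covers the integers congruent to $r$ modulo $l$. If a set $S^*$ of timeslots covers the set $X$, its *score* for a weight $\alpha\in[0,1]$ is
$$(1-\alpha)\frac{|T_O\cap X|}{|T_O|}+\alpha\frac{|F_O\setminus X|}{|F_O|}.$$

**Definition 2.** The *density* of $O$ is $\rho=\min(|T_O|,|F_O|)/n$.

**Problem Objective.** Given $O$, $\alpha$ and a set $S$ of candidate timeslots with periods at most $n$, maximize the score over the subsets of $S$ that use at most $k$ distinct periods.

In [19] no chosen timeslot may be contained in another. Deleting contained timeslots achieves this without changing the score.

Throughout, $k$ is fixed, implied constants depend only on $k$, logarithms are natural, and arithmetic has unit cost. For constants $C_k\ge 1$ and $0<c_k\le1$, which may differ between statements, put
$$M(Q)=\exp\!\big(C_k(\log nQ)^{1-c_k}(\log Q)^{c_k}\big).$$

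**Theorem 1.** *Let $0<\varepsilon<1$, $Q=\lceil(2+\log n)/(\varepsilon\rho)\rceil$ and $M=M(Q)$.*

*(a) A randomized algorithm finds, in time $\exp(M)$ and with probability at least $2/3$, a solution whose score is within $\varepsilon$ of the optimum.*

*(b) Suppose that the $k$ periods, $|T_O|$ and $|F_O|$ are given. With probability at least $2/3$, a solution within $\varepsilon$ of the optimum for these periods is produced in such a way that each timeslot is decided from $M$ observations. The positions read do not depend on the observed values. That optimum can also be estimated to within $\varepsilon$ from $M$ observations, with the same probability.*

If $\varepsilon\rho=n^{-o(1)}$, then $M=n^{o(1)}$. For constant $\varepsilon$ and $\rho$, we have $M\le\exp((\log n)^{1-\Omega(1)})$.

**Theorem 2.** *Suppose that $k\ge2$ and that the given periods are pairwise coprime, with $l_il_j\le n$ for $i\ne j$. Then Theorem 1(b) holds with $M=(2+\log n)^{C_k\log(2/\varepsilon\rho)}$, and the whole solution is found in time $\exp(M)$.*

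## 4 PROPOSED MODEL

### 4.1 Model Formulation

Fix periods $l_1,\dots,l_k\le n$, with repetitions allowed. A *payoff system* on a finite set $\Omega\subset\mathbb Z$ consists of functions $\psi_t:\{0,1\}^k\to[0,1]$, with $\psi_t=0$ for $t\notin\Omega$. A *labeling* consists of $l_i$-periodic functions $f_i:\mathbb Z\to\{0,1\}$. Its *value* is $\sum_t\psi_t(f_1(t),\dots,f_k(t))$, and opt denotes the largest value.

For $J\subseteq[k]=\{1,\dots,k\}$, define
$$H_i=l_i\mathbb Z\cap[-n,n],\qquad H_J=\sum_{i\in J}H_i,\qquad H=H_{[k]},\qquad H_\emptyset=\{0\}.$$
We write $qA$ for the $q$-fold sumset of $A$. The set $qH_J$ is covered by $q^k$ translates of $H_J$. Every multiple of $l_i$ in $[-qn,qn]$ lies in $2qH_i$.

**Definition 3.** A map $\varphi:\mathbb Z\to[-Kn,Kn]\cap\mathbb Z$ is *$K$-linear* if its *defect* $\varphi(x+y)-\varphi(x)-\varphi(y)$ takes at most $K$ values. A *$K$-solver* has, for each $i$, a list of at most $K$ maps that are $K$-linear and $l_i$-periodic. It computes $f_i(x)$ from $x\bmod l_i$ and the payoffs at the points $\varphi(x)$, for $\varphi$ in that list.

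Constant maps and $x\mapsto x\bmod l_i$ are basic examples. Linearity is what allows a solver to be used inside another one.

**Theorem 3.** *For every integer $Q\ge2+\log n$ there is a random $M(Q)$-solver whose expected value, on every payoff system on $QH$, is at least $\mathrm{opt}-|H|/Q$. It can be sampled and run in time $\exp(M(Q))$.*

We first divide the timeline into parts on which a subfamily of periods can be treated separately.

**Lemma 1.** *Let $Q\ge2+\log n$ be an integer, let $\Omega$ be $\{0,\dots,n-1\}$ or $QH$, and let $Q^{-O(1)}\le\eta<1$. There are an integer $2\le R\le Q^{O(1)}$, a set $\Omega'\subseteq\Omega$ omitting at most $\eta|\Omega|$ points, and, for each nonempty $J$, a partition of $\Omega'$ into $J$-cells, such that:*

1. *points of $\Omega'$ congruent modulo some $l_i$, $i\in J$, lie in one $J$-cell;*
2. *for $J'\subseteq J$, every $J'$-cell lies in a $J$-cell;*
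3. *$C-C\subseteq RH_J$ for every $J$-cell $C$;*
4. *there are at most $R|\Omega|/|H_J|$ $J$-cells.*

**Proof.** For each $J$, join two points of $\Omega$ if they are congruent modulo some $l_i$ with $i\in J$. In this graph, grow a ball until its next layer has at most $2^{-k}\eta$ times its size. Delete that layer, set the ball aside, and repeat on what remains. Each ball has radius $O(\eta^{-1}\log|\Omega|)$, and each edge has its difference in $O(Q)H_J$. Let $\Omega'$ consist of the points deleted for no $J$.

Choose a maximal set of centers $z\in\Omega$ whose translates $z+H_J$ are disjoint. There are $O(|\Omega|/|H_J|)$ centers, because $|\Omega+H_J|=O(|\Omega|)$. Assign each ball to a center $z$ such that the ball meets $z+2H_J$. The balls assigned to $z$, restricted to $\Omega'$, form a *$J$-cluster*. It lies in $z+R_0H_J$, where $R_0=Q^{O(1)}$.

Define the $J$-cells to be the common refinement of the $I$-clusters over all $I\supseteq J$. Properties 1–3 follow. If the $J$-cluster of $z$ meets the $I$-cluster of $z'$, then $z'+H_I\subseteq z+(2R_0+1)H_I$. For fixed $z$ and $I$, disjointness allows at most $(2R_0+1)^k$ such $z'$. This gives property 4. ∎

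**Proof of Theorem 1 from Theorem 3.** Let $f_i(t)=1$ select $[l_i:t\bmod l_i]$ if that timeslot is a candidate, and have no effect otherwise. Give a covered positive timestamp the payoff $\rho n(1-\alpha)/|T_O|$, and an uncovered negative timestamp the payoff $\rho n\alpha/|F_O|$. All other payoffs are zero. Payoffs lie in $[0,1]$, and the value is $\rho n$ times the score.

Apply Lemma 1 to $\{0,\dots,n-1\}$ with $\eta=\varepsilon\rho/40$. Translate each $[k]$-cell into $RH$ and run a solver on it with parameter $Q'=40RQ$. By property 1, the results combine into one labeling. The expected loss is at most $\eta n+Rn/Q'\le\varepsilon\rho n/20$.

By Markov's inequality, the score is within $\varepsilon/2$ of optimal with probability at least $9/10$. Sampling $O((\varepsilon\rho)^{-2})$ timestamps estimates it to within $\varepsilon/2$ with probability at least $9/10$. This proves (b). For (a), try all $n^k$ lists of periods and keep the best result. ∎

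### 4.2 Problem Complexity

**Theorem 4.** *There is $\varepsilon_0>0$ such that, for every $\gamma>0$, finding a solution within $\varepsilon_0$ of the optimum is NP-hard for three periods and density at least $n^{-\gamma}$.*

**Proof.** For some $\delta>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within a factor $1+\delta$ [2]. After removing components equal to $K_4$, such a graph can be 3-colored in polynomial time [14]. Let it have $v$ vertices and minimum cover size $v^*\ge v/2$.

Following [19], choose three distinct primes larger than $v$ and of size $O(v)$, one for each color, and let $n_0$ be their product. Give each vertex its own nonzero residue modulo its prime. These are the candidate timeslots. By the Chinese remainder theorem, we can place for each edge a positive observation covered by exactly its two endpoints. Likewise, we place for each vertex a negative observation covered by that vertex alone. All other observations are missing.

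With $\alpha=2/5$, the score is
$$1-\frac{2}{5v}\,(\#\text{chosen vertices}+\#\text{uncovered edges}).$$
Adding one endpoint of each uncovered edge turns a solution within $\varepsilon_0$ of optimal into a cover of size at most $(1+5\varepsilon_0)v^*$. Finally, repeat the sequence $\lceil n_0^{1/\gamma}\rceil$ times. All scores are unchanged, and $\rho\ge1/n_0\ge n^{-\gamma}$. Take $\varepsilon_0=\delta/5$. ∎

In contrast, Theorem 1 shows that approximation at density $n^{-o(1)}$ is not NP-hard for any fixed $k$, unless NP has randomized algorithms of subexponential time.

### 4.3 Solution

We prove Theorem 3 by induction on $k$. The construction also covers $k=1$, where it uses no smaller solvers.

Let $\Omega=QH$, so that $|\Omega|\le Q^k|H|$. Apply Lemma 1 with $\eta=1/(8Q^{k+1})$, and ignore payoffs outside $\Omega'$. A *variable* $(i,x)$, for $x\in\Omega'$, is the residue class of $x$ modulo $l_i$, tagged with the *index* $i$. If $i\in J$, the variable belongs to a unique $J$-cell. Classes that miss $\Omega'$ get label zero.

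**Rules.** Let $\emptyset\ne J\subsetneq[k]$. A *rule* for a $J$-cell $C$ is a pair $(z,\mathcal A)$. Here $z\in\min C+H_J$ is an *origin*, and $\mathcal A$ is a solver for the periods in $J$. In the *ideal law*, $z$ is uniform, and $\mathcal A$ is drawn independently from Theorem 3 with a parameter $Q_1>R$ fixed below.

To apply the rule, freeze the labels whose indices are outside $J$. Keep only the payoffs in $C$, translate them by $-z$, and run $\mathcal A$. The translated system is supported on $(R+1)H_J\subseteq Q_1H_J$. The new label of $(i,x)$, for $i\in J$, is the answer of $\mathcal A$ at $(i,x-z)$. It depends only on the payoffs, and on the variables with indices outside $J$, at those *probes*
$$z+\varphi(x-z)\tag{1}$$
that lie in $C$. Here $\varphi$ ranges over the $i$-th list of $\mathcal A$. A *$J$-step* applies a rule in every $J$-cell.

**Schedule.** We list steps in *reading order*, which is the reverse of their order of execution. Let $\mathrm{block}(\emptyset)$ be empty. For $J=\{j_1,\dots,j_p\}$, define
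$$\mathrm{sweep}(J)=\mathrm{block}(J\setminus\{j_1\}),\ \dots,\ \mathrm{block}(J\setminus\{j_p\}),$$
and, if $J\ne[k]$, let $\mathrm{block}(J)$ be $\mathrm{sweep}(J)$ followed by a $J$-step. The schedule consists of $m$ copies of $\mathrm{sweep}([k])$ and has $\tau=O(m)$ steps.

To *trace* a variable, we read the schedule. At each step that updates the variable, we replace it by the variables that the update reads, and continue with those. Tracing does not depend on the payoffs or the labels.

**Parameters.** Put $\Lambda=\log nQ\le2Q$. We will take $m\le1+\log\Lambda$, so $\tau=O(Q)$. We can therefore fix an integer $Q_1=Q^{O(1)}$, with $Q_1>\max(R,Q,2^k)$, such that
$$\tau R|\Omega|/Q_1\le|H|/(8Q).\tag{2}$$
By induction, all smaller solvers are $K_0$-solvers for some integer $K_0\ge Q_1$ with
$$\kappa:=\log K_0=O\big(\Lambda^{1-c'}(\log Q)^{c'}\big),\qquad 0<c'\le 1.\tag{3}$$
Put $K_*=(kK_0)^{\tau+1}$.

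**Pools.** Rules are drawn in reading order. For a $J$-step, we group the cells into *regions* and give each cell a *reference* $r_C\in\min C+H_J$. These choices may depend on everything drawn for the steps already read.

Each region has its own pool of $K_*^3$ independent seeds. A seed consists of a solver with the ideal law and $K_*^3$ independent uniform elements $h\in2H_J$. Each cell independently picks a uniform seed from its pool and takes that seed's solver. Its origin is $r_C+h$ for the first $h$ in the seed with $r_C+h\in\min C+H_J$. If there is no such $h$, its origin is $r_C$.

> **Algorithm 1.**
> 1. Read the schedule. Choose regions and references by Lemma 6, and draw the rules from the pools.
> 2. Trace all variables through the schedule, obtaining a set $V_0$.
> 3. Each labeling of $V_0$ determines a final labeling. Estimate all their values on one uniform sample from $\Omega$, and keep the best.
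> 4. To answer $(i,x)$, evaluate its trace from the chosen labeling of $V_0$.

## 5 ANALYSIS

### 5.1 Settings

The sets $H_J$ are not groups, but they obey the rules of linear algebra up to small losses. We now make this precise.

Let $K\ge2$. A *$K$-frame* is a symmetric set $P\subseteq[-Kn,Kn]\cap\mathbb Z$ containing $0$ such that $K$ translates of $P$ cover $2P$. In other words, it is a bounded approximate group. We use the following conventions.

- *Few* means at most $K^{O(1)}$. *Frame* and *linear* mean $K^{O(1)}$-frame and $K^{O(1)}$-linear.
- $x\lesssim y$ means $x\le K^{O(1)}y$, and $x\approx y$ means $x\lesssim y\lesssim x$.
- $[A:B]$ is the least number of translates of $B$ that cover $A$, and $\langle A:B\rangle=\log[A:B]$.
- $A\preceq B$ means $[A:B]\lesssim1$, and $P\wedge P'$ denotes $2P\cap2P'$.

Note that $[A:B']\le[A:B][B:B']$. Within one sweep, the lemmas below are nested only to a depth bounded in terms of $k$. The exponents hidden by these conventions therefore remain bounded.

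**Lemma 2.** *Let $P,P'$ be frames and let $A$ be finite and nonempty.*

*(a) $[A:P\wedge P']\le[A:P][A:P']$. Both $P+P'$ and $P\wedge P'$ are frames.*

*(b) $[A:P]\approx|A+P|/|P|$ and $[P:P']\approx|P|/|P\wedge P'|$.*

*(c) If $\varphi$ and $\chi$ have $K_1$ and $K_2$ defect values, then $\chi\circ\varphi$ has at most $K_1K_2^2$. If $\chi$ is linear, then $\chi^*(P)=\{0\}\cup\chi(P)\cup-\chi(P)$ is a frame, and $\chi^*(P)\preceq\chi(P)$.*

**Proof.** (a) Two points in one translate of $P$ and in one translate of $P'$ differ by an element of $P\wedge P'$. This proves the inequality. Applying it to $4P\cap4P'$ shows that $P\wedge P'$ is a frame. The claim for $P+P'$ is immediate.

(b) A maximal disjoint family of translates $a+P$, with $a\in A$, has at most $|A+P|/|P|$ members. The corresponding sets $a+2P$ cover $A$. Conversely, $|A+P|\le[A:P]\,|2P|$. Next, (a) gives $|P|\le[P:P']\,|P\wedge P'|$, while
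$$[P:P']\lesssim[P:P\wedge P']\lesssim|3P|/|P\wedge P'|.$$

(c) Expand $\chi(\varphi(x)+\varphi(y)+e)$, where $e$ is a defect of $\varphi$. For the second claim, $\chi(x)+\chi(-x)$ takes few values, and $\chi(P)+\chi(P)\preceq\chi(2P)\preceq\chi(P)$. ∎

The next lemma supplies complements and projections. We write $\|\cdot\|$ for the distance to the nearest integer.

**Lemma 3.** *Let $P$ and $B$ be frames.*

*(a) For $1\le\lambda\le[P:B]$ there is a frame $T\preceq P$ with $|T|\approx\lambda$ and $|T\wedge B|\lesssim1$. If $\lambda=[P:B]$, then also $P\preceq T+B$.*

*(b) For every frame $T$ with $|T\wedge B|\lesssim1$, there is a linear map $s$ such that $s(u+h)-u$ takes few values over $u\in T$ and $h\in B$.*

**Proof.** (a) Put $\delta=\lambda/|P|\le1$. For $\theta$ uniform in $\mathbb R/\mathbb Z$, let
$$T=\{x\in2P:\|\theta x\|\le\delta\}.$$
Some arc of length at most $\delta$ contains $\theta x$ for at least $\lambda/2$ elements $x\in P$. Taking differences gives $|T|\ge\lambda/2$. Classify the elements of $2T$ by few translates of $P$ and by four arcs of length $\delta$. Differences within a class lie in $T$, so $T$ is a frame.

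By Lemma 2, $\mathbb E|T|\le1+2\delta|2P|\lesssim\lambda$ and
$$\mathbb E|T\wedge B|\le1+4\delta\,|4P\cap2B|\lesssim1+\lambda/[P:B]\le2 .$$
Markov's inequality gives a $\theta$ satisfying both bounds. If $\lambda=[P:B]$, then
$$|T+B|\approx|T||B|\approx|P+B|\approx|P+T+B|,$$
and Lemma 2(b) gives $P\preceq T+B$.

(b) Put $P_1=T+B$ and $\delta=1/|P_1|$. By averaging, choose $\theta$ so that only few $x\in12P_1$ satisfy $\|\theta x\|\le12\delta$. Then every arc of length $12\delta$ contains $\theta x$ for only few $x\in6P_1$.

It follows that the $\delta$-neighborhood $Y$ of $\{\theta x:x\in P_1\}$ has measure $\gtrsim1$. A maximal disjoint family of translates $e+Y$, $e\in E$, thus has few members, and $E+Y-Y$ is the whole circle. For each $x\in\mathbb Z$ we can therefore choose $s(x)\in2T$ and $s'(x)\in2B$ such that, with $\pi=s+s'$, the point $\theta(x-\pi(x))$ is within $2\delta$ of $E$.

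A defect of $\pi$ lies in $6P_1$, and its product with $\theta$ is within $6\delta$ of $E+E-E$. So $\pi$ has few defects. The defects of $s$ then lie both in $6T$ and in few translates of $6B$, and Lemma 2(a) shows that they are few. In the same way, $x-\pi(x)$ takes few values on $P_1$. Hence $s(u+h)-u$ lies in $3T$ and in few translates of $3B$, and it takes few values. ∎

By linearity, $s$ takes few values on any set $A\preceq B$, and $s(y)-y$ takes few values on any set $A\preceq T$.

We will need one complement that serves several goals at once.

**Lemma 4.** *Let $W,B,\Gamma_1,\dots,\Gamma_b$ be frames, with $b=O(1)$ and $\langle W:B\rangle\le d+O(\log K)$. There are frames $T,G_1,\dots,G_b$ with*
$$|T\wedge B|\lesssim1,\qquad W\preceq T+B,\qquad G_a\preceq T,\qquad G_a\preceq\Gamma_a,$$
*such that every nonempty $X\preceq W+B$ satisfies*
$$d-\langle X:G_a+B\rangle\ \ge\ \frac{d-\langle X:\Gamma_a+B\rangle}{b+1}-O(\log K).\tag{4}$$

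**Proof.** In this proof we suppress additive errors of $O(\log K)$. Put $P_a=\Gamma_a\wedge(W+B)$ and $e_a=\langle P_a:B\rangle$, and order the goals so that $e_1\le\dots\le e_b$.

Let $B_0=B$. By Lemma 3(a), choose successively $G_a\preceq P_a$ with $\log|G_a|=e_a/b$ and $|G_a\wedge B_{a-1}|\lesssim1$, and put $B_a=B_{a-1}+G_a$. This is possible because
$$\langle P_a:B_{a-1}\rangle\ge e_a-(a-1)e_a/b\ge e_a/b.$$
Then choose $G_0\preceq W$ with $|G_0\wedge B_b|\lesssim1$ and $W\preceq G_0+B_b$. Put $T=G_0+\dots+G_b$. By Lemma 2(b), $|T+B|\approx|B|\prod_{a=0}^b|G_a|\ge|B||T|$, so $|T\wedge B|\lesssim1$.

Write $g'$ for the left side of (4) and $g$ for the numerator on the right. Since $G_a+B\preceq W+B$ and $|G_a+B|\approx|G_a||B|$,
$$\langle X:G_a+B\rangle\le\langle W:B\rangle-e_a/b.$$
Thus $g'\ge e_a/b$.

If $y+h\in2(W+B)$ with $y\in2\Gamma_a$ and $h\in2B$, then $y\in2\Gamma_a\cap(2W+4B)\preceq P_a$. Hence $(\Gamma_a+B)\wedge(W+B)\preceq P_a+B$. Lemma 2(a) now gives $\langle X:B\rangle\le\langle X:\Gamma_a+B\rangle+e_a$, and so $g'\ge g-e_a$. The two bounds together give $(b+1)g'\ge g$. ∎

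### 5.2 Effectiveness Study

**Lemma 5.** *However the regions and references are chosen, executing the schedule from an optimal labeling gives expected value at least $\mathrm{opt}-3|H|/(8Q)$.*

**Proof.** Discarding $\Omega\setminus\Omega'$ costs at most $|H|/(8Q)$.

Suppose first that all rules are independent and ideal. In each cell, the current labels are a feasible solution of the system given to the solver. So the expected loss in that cell is at most $|H_J|/Q_1$. By Lemma 1, a step loses at most $R|\Omega|/Q_1$. By (2), all steps together lose at most $|H|/(8Q)$.

Now consider pooled rules. Fix a step, condition on everything drawn for the steps already read, and fix at most $K_*$ cells. Two of them pick the same seed with probability at most $1/K_*$. Each trial $h$ succeeds with probability $|H_J|/|2H_J|\ge2^{-k}$, and a success is uniform on $\min C+H_J$, whatever the reference. The probability that one of these cells has no success is at most $1/K_*$. Their rules are therefore within total variation distance $2/K_*$ of independent ideal rules.

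Fix $t\in\Omega'$ and trace its $k$ variables. At every step the trace consults at most $k(kK_0)^\tau\le K_*$ cells, and these are determined by the rules already read. Coupling the two processes step by step shows that the law of the final labels at $t$ changes by at most $2\tau/K_*$. Summing over $t$ and using (2), the expected value changes by at most $|H|/(8Q)$. ∎

One labeling of $V_0$ is the restriction of an optimal labeling. In line 3 of Algorithm 1, take $(|V_0|+1)Q^{O(1)}$ samples. By Hoeffding's inequality and a union bound, all $2^{|V_0|}$ estimates are within $|H|/(8Q)$ of the truth, except with probability $1/(8Q^{k+1})$. The selection thus loses at most $3|H|/(8Q)$ in expectation. With Lemma 5, this gives the value claimed in Theorem 3.

### 5.3 Efficiency Study

Lemma 5 leaves us free to choose the references. We use this freedom to make $V_0$ small. Fix $K\ge K_*$ and $d\ge0$.

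**Definition 4.** A *piece* is a triple $p=(i,x_0,W)$, where $W$ is a frame with $\langle W:H_i\rangle\le d+O(\log K)$. It *contains* the variables $(i,x)$ with $x\in(x_0+W)\cap\Omega'$. Its *gain* toward a frame $\Gamma$ is
$$g_\Gamma(p)=d-\langle W:\Gamma+H_i\rangle.$$

A piece contains at most $[W:H_i]$ variables, so gain toward $\{0\}$ measures how small it is. Every gain is at least $-O(\log K)$. The key observation is that a piece of index $i$ has the same gain toward $\Gamma$ as toward $\Gamma+H_i$, up to $O(\log K)$. If we can preserve gains while forcing a trace through every index, then gain toward $H$, which is free, becomes gain toward $\{0\}$.

**Lemma 6.** *Let $J$ be nonempty and let $U$ be a union of $J$-cells. Consider few pieces with indices in $J$, and a list of $O(1)$ frames, called goals.*

*(A) The regions and references inside $U$ for $\mathrm{sweep}(J)$ can be chosen as follows. For each given piece $p$, its variables in $U$ trace into few pieces $p'$, its descendants. For every goal $\Gamma$, they satisfy*
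$$g_\Gamma(p')\ge c\,g_\Gamma(p)-O(\log K).\tag{5}$$
*If the index of $p'$ is in $J$, then also*
$$g_\Gamma(p')\ge c\,g_{\Gamma+H_J}(p)-O(\log K).\tag{6}$$

*(B) If $J\ne[k]$, the same can be done for $\mathrm{block}(J)$, so that (5) holds and no descendant has its index in $J$.*

*Here $c>0$ is a constant. In both cases, at each step, the probes of all traced variables $(i,x)$ are among the values at $x$ of few $l_i$-periodic linear maps.*

**Proof.** We use induction on $|J|$, decreasing $c$ when necessary. Probes stay in their cells, so tracing never leaves $U$. Cells for which we make no choice form one further region, with $r_C=\min C$.

*(A).* Write $J=\{j_1,\dots,j_p\}$, and enlarge the list of goals to all $\Gamma+H_I$ with $I\subseteq J$. In round $r$, apply (B) for $J\setminus\{j_r\}$ to the current pieces with indices in that set. If the set is empty, nothing happens. Other pieces are unchanged. This gives (5).

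Pieces with indices outside $J$ never change again. Thus a final descendant with index in $J$ has, after each round $r$, an ancestor of index $j_r$. For that ancestor, the gains toward $\Gamma+H_{\{j_r,\dots,j_p\}}$ and toward $\Gamma+H_{\{j_{r+1},\dots,j_p\}}$ agree up to $O(\log K)$. Each round preserves a constant fraction of every gain. Chaining these statements gives (6).

*(B), Step 1: owners.* For each $J$-cell in $U$ that contains a variable of some given piece, choose one such piece as its *owner*. Fix an owner, with frame $W^*$, and let $U^*$ be the union of its cells. These cells form one region for the $J$-step. There are few owners, and we treat them separately.

By Lemma 1, $U^*\preceq W^*+H_J$. Also $\langle W^*:H_J\rangle\le d+O(\log K)$. Apply Lemma 4 to $W^*$, $B=H_J$ and the goals. We obtain $T$ and, for each goal $\Gamma$, a frame $G_\Gamma$.

Let $p=(i,x_0,W)$ be any given piece. By Lemma 2(a), $(x_0+W)\cap U^*$ is covered by few translates of
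$$X=W\wedge(W^*+H_J).$$
Inside $U^*$, replace $p$ by the corresponding pieces with frame $X$. Their gains are at least those of $p$, up to $O(\log K)$. Since $H_i\subseteq H_J$, inequality (4) shows that their gain toward $G_\Gamma+H_J$ is at least $c\,g_\Gamma(p)-O(\log K)$.

*Step 2: the sweep.* Apply (A) inside $U^*$, with all the $\Gamma$ and $G_\Gamma$ as goals. Descendants with indices outside $J$ satisfy (5) and are finished. By (6), every other descendant $p'=(i',x',W')$ satisfies
$$g_{G_\Gamma}(p')\ge c\,g_\Gamma(p)-O(\log K).\tag{7}$$

*Step 3: the $J$-step.* We have $U^*\subseteq E+T+H_J$ for some set $E$ with few elements. For each cell $C\subseteq U^*$, choose a reference $r_C\in E+T$ with $\min C-r_C\in H_J$. Let $s$ be the map of Lemma 3(b) for $T$ and $H_J$.

Every $x\in C$ lies in $r_C+(R+1)H_J$. Hence $r_C-s(x)$ takes few values as $C$ and $x$ vary. The origin $z_C$ differs from $r_C$ by one of the few shifts in the pool, so $v=z_C-s(x)$ also takes few values. By (1), all probes of a variable $(i',x)$ in $U^*$ have the form $\chi(x)$, where
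$$\chi(y)=s(y)+v+\varphi\big(y-s(y)-v\big)$$
and $\varphi$ is in the $i'$-th list of a solver in the pool. There are few such maps $\chi$, and each is linear by Lemma 2(c). They have two further properties.

- On $H_{i'}$, the map $\chi$ takes few values, because $s$ does and $\varphi$ is $l_{i'}$-periodic.
- On $G_\Gamma\preceq T$, the difference $\chi(y)-y$ takes few values, because $s(y)-y$ does.

Consequently $\chi(G_\Gamma+H_{i'})\preceq G_\Gamma\preceq\Gamma$, and
$$|\chi^*(W')|\lesssim[W':H_{i'}],\qquad [\chi^*(W'):\Gamma]\lesssim[W':G_\Gamma+H_{i'}].$$
The set $\chi(x'+W')$ lies in few translates of $\chi^*(W')$. Together with the indices $j\notin J$, these translates define the descendants of $p'$. The first inequality shows that they are pieces. The second, with (7), gives (5).

Finally, for $x\in\Omega'$ we have $x-(x\bmod l_{i'})\in O(Q)H_{i'}$. Thus $\chi(x)-\chi(x\bmod l_{i'})$ takes few values $w$. The maps $x\mapsto\chi(x\bmod l_{i'})+w$ are the required periodic linear maps. ∎

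**Completing the proof of Theorem 3.** Initially, all variables lie in the pieces $(i,0,\Omega)$, with $K=K_*$ and $d=\log|\Omega|=O(\Lambda)$.

Before each copy of $\mathrm{sweep}([k])$, cover each piece by few pieces with frame $W\wedge H$. This is possible because $\Omega\preceq H$. Their gain toward $H$ is at least $d-O(\log K)$. Apply Lemma 6(A) with $J=[k]$, $U=\Omega'$ and the single goal $\{0\}$. By (6), every descendant $(j,x',W')$ satisfies
$$\langle W':H_j\rangle\le(1-c)d+O(\log K).$$
So one sweep replaces $d$ by $(1-c)d$ and $K$ by $K^{O(1)}$.

After $m$ sweeps, with the final values of $d$ and $K$, we have $|V_0|\le K^{O(1)}e^d$. The payoffs read in the trace of $(i,x)$ are located at compositions of at most $\tau$ of the maps from Lemma 6, the first of which is $l_i$-periodic. There are $K^{O(\tau)}$ such compositions, and they are $K^{O(\tau)}$-linear by Lemma 2(c). The probes used in line 3 do not depend on $x$, so they add only constant maps.

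Since $\log K_*=O((m+1)\kappa)$, Algorithm 1 is an $M$-solver with
$$\log M=O\big((1-c)^m\Lambda+\beta^m\kappa\big)$$
for a constant $\beta\ge e$. Take
$$m=\max\left(0,\left\lceil\frac{\log(\Lambda/\kappa)}{2\log\beta}\right\rceil\right).$$
Then $m\le1+\log\Lambda$, and $\log M=O(\Lambda(\kappa/\Lambda)^{c''})$ for a constant $c''>0$. By (3), $M\le M(Q)$ for suitable $C_k$ and $c_k$.

It remains to bound the time. All integers used have size $(nM)^{O(1)}$, and covers can be found greedily as in Lemma 2. In Lemma 3, we may restrict $\theta$ to fractions with a prime denominator of size $(nM)^{O(1)}$ that exceeds all integers and inverse widths involved. Then $\Pr[\|\theta x\|\le\delta]\le3\delta$ for the relevant $x\ne0$, which is all the averaging requires.

Line 1 therefore needs $(nM)^{O(1)}$ operations and samples of smaller solvers. Lines 2–4 need $2^{|V_0|}(nM)^{O(1)}$ operations and calls to smaller solvers. Since $M(Q)\ge Q^{C_k}\ge(2+\log n)^{C_k}$, enlarging $C_k$ bounds the total by $\exp(M(Q))$. ∎

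### 5.4 Case Studies

#### 5.4.1 Coprime Periods

When any two periods realign within the sequence and are coprime, it is enough to update one period at a time.

**Proof of Theorem 2.** Use the payoffs from the proof of Theorem 1, and put $n_i=l_i\lceil n/l_i\rceil\in[n,2n)$. Give each residue $x$ modulo $l_i$ a probability $p_i(x)$ of having label one. Let $V(p)$ be the expected value when labels are independent. As a function of $p_i$,
$$V(p)=\text{const}+\frac{n_i}{l_i}\sum_xp_i(x)\mu_i(x).$$
Here $\mu_i(x)\in[-1,1]$ is the expected payoff difference between labels one and zero, at a uniform $t\in[0,n_i)$ congruent to $x$ modulo $l_i$.

*Updates.* For odd $r$, let $\sigma(\mu)$ be the probability that a majority of $r$ independent $\pm1$ votes of mean $\mu$ is positive. This is an increasing bijection from $[-1,1]$ to $[0,1]$. Put $\mathcal R(p)=\int_{1/2}^p\sigma^{-1}$. By Hoeffding's inequality,
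$$0\le\mathcal R\le\int_0^1(1-\sigma(\mu))\,d\mu\le2/\sqrt r.$$
The function $p\mu-\mathcal R(p)$ is maximized at $p=\sigma(\mu)$. Hence replacing $p_i$ by $\sigma(\mu_i)$ never decreases
$$V(p)-\sum_i\frac{n_i}{l_i}\sum_x\mathcal R(p_i(x)).$$
Start from an optimal labeling and update the indices cyclically for $u$ rounds. Whatever $u$ is, the final $V$ is at least $\mathrm{opt}-4kn/\sqrt r$. Choose $r=O((\varepsilon\rho)^{-2})$ so that this loss is at most $\varepsilon\rho n/40$.

A final label can be sampled by a tree. A node of index $i$ draws $r$ uniform timestamps of its class in $[0,n_i)$. For each, it obtains the other $k-1$ labels from independent children, and votes $+1$ with probability $(1+\Delta)/2$, where $\Delta$ is the payoff difference. It returns the majority. Leaves read starting labels. Every root-to-leaf path has between $u$ and $ku$ internal nodes.

*Coupling.* We now use one tree for all residues $x$ of a given index. Write $x=\sum_{b<D}\omega_b2^b$ in binary, with $D=\lceil\log_2n\rceil$. Each node has integers $w_b\in[0,n)$ that do not depend on $x$, and an integer $y$ representing its residue. At the root, $w_b=2^b$ and $y=x$. Call $b$ *live* if $w_b\ne0$.

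A node of index $i$ divides its live digits into $k-1$ nearly equal groups, one for each $j\ne i$. For $b$ in group $j$, it chooses $w_b'\in[0,l_il_j)$ with
$$w_b'\equiv w_b\pmod{l_i},\qquad w_b'\equiv0\pmod{l_j}.$$
For the other digits, $w_b'=0$. Each of its $r$ timestamps is
$$t=\Big(y+\sum_b\omega_b(w_b'-w_b)+h\Big)\bmod n_i,$$
where $h$ is a fresh uniform multiple of $l_i$ in $[0,n_i)$. The child of index $j$ receives the integers $w_b'$, with group $j$ set to zero. Its representative is $t-\sum_{b\in\text{group }j}\omega_bw_b'$, which is congruent to $t$ modulo $l_j$.

The shifts and the voting coins are shared by all $x$. For each fixed $x$, every $t$ is conditionally uniform in the correct class, so the tree has exactly the required law. With independent trees for the $k$ indices, the expected value is $V(p)$.

At each node, the excess of the number of live digits over $k-2$ shrinks by a factor of at most $1-1/(k-1)$. For a suitable $u=O(\log(2+\log n))$, every leaf has at most $k-2$ live digits. Always $|y|\le(D+2)n$, so each reduction modulo $n_i$ subtracts $O(D)$ multiples of $n_i$. By induction, at a leaf,
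$$y=a+\sum_b\omega_bw_b+\sum_je_jn_j,\qquad |e_j|=O(uD),$$
with $a$ independent of $x$. Thus each leaf reads only $(2+\log n)^{O(1)}$ starting labels as $x$ varies.

The trees have $(rk)^{O(u)}=(2+\log n)^{O(\log(2/\varepsilon\rho))}$ nodes. Enumerate the starting labels that they read, and select by sampling as in Section 5.2, with expected loss at most $\varepsilon\rho n/40$. The proof now ends as for Theorem 1(b). ∎

#### 5.4.2 Linear Questions

The same argument applies when the timeline is a vector space. The optimum below, divided by $n$, is the value of a $k$-prover game with one-bit answers whose questions are fixed linear functions of the verifier's coins.

**Theorem 5.** *Let $H_1,\dots,H_k$ be subspaces of an $\mathbb F_2$-space with $n\ge2$ elements, with a payoff $\psi_t:\{0,1\}^k\to[0,1]$ at each point. Require each $f_i$ to be constant on the cosets of $H_i$. For $0<\varepsilon<1$, a labeling within $\varepsilon n$ of the optimum can be found with probability at least $2/3$ in time $\exp(M(Q))$, where $Q=\lceil(2+\log n)/\varepsilon\rceil$.*

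**Proof.** Use subspaces as frames, affine maps as linear maps, and the cosets of $H_J$ as $J$-cells. Replace $x\bmod l_i$ by a fixed linear projection with kernel $H_i$. Let $\chi^*(P)$ be the image of $P$ under the linear part of $\chi$, and drop all conditions on magnitude.

Lemma 1 holds with nothing deleted. Lemma 2 is elementary linear algebra. Lemma 3 holds, with sizes rounded to powers of two, by choosing complements and linear projections. Section 4.3 and Lemmas 4–6 use only these lemmas and addition in the group, so the proof of Theorem 3 applies. Run the resulting solver with parameter $3Q$ on every coset of $H$, and apply Markov's inequality. ∎

## 6 CONCLUSION

For a fixed number of periods, whether the timeslot score is NP-hard to approximate depends on the density of the observations. It is NP-hard at density $n^{-\gamma}$, already for three periods. At density $n^{-o(1)}$ there is a subexponential approximation scheme, whatever the periods and the noise. The reason is that a nearly optimal solution can be rebuilt from the data and very few bits of an optimal one.

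Several questions remain open. We have not obtained polynomial time, and our constants are far too large for practice. At constant density, a polynomial-time scheme may exist, and a first step would be to extend Theorem 2 to arbitrary periods. It would also be useful to know how quickly $k$ may grow with $n$ before subexponential approximation fails.

## REFERENCES

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. CCC, 2014.

[2] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.

[3] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.

[4] B. Awerbuch. Complexity of network synchronization. *J. ACM* 32, 1985.

[5] L. Babai, A. Gál, P. Kimmel, and S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.* 33, 2003.

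[6] C. Barton, P. Charalampopoulos, T. El Ghazi, J. Ellert, O. Lachish, and T. Starikovskaya. Periodicity property testing on strings with wildcards. CPM, 2026.

[7] F. Ergün, S. Muthukrishnan, and S. C. Sahinalp. Periodicity testing with sublinear samples and space. *ACM Trans. Algorithms* 6, 2010.

[8] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[9] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM* 45, 1998.

[10] J. Hofbauer and W. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica* 70, 2002.

[11] T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory of Computing* 5, 2009.

[12] O. Lachish and I. Newman. Testing periodicity. *Algorithmica* 60, 2011.

[13] Z. Li, J. Wang, and J. Han. Mining event periodicity from incomplete observations. KDD, 2012.

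[14] L. Lovász. Three short proofs in graph theory. *J. Combin. Theory Ser. B* 19, 1975.

[15] L. Milićević. An inverse theorem for certain directional Gowers uniformity norms. arXiv:2103.06354.

[16] R. Rubinfeld, G. Tamir, S. Vardi, and N. Xie. Fast local computation algorithms. ICS, 2011.

[17] T. Tao and V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.

[18] M. Tulsiani and J. Wolf. Quadratic Goldreich–Levin theorems. arXiv:1105.4372.

[19] Q. Yuan, J. Shang, X. Cao, C. Zhang, X. Geng, and J. Han. Detecting multiple periods and periodic patterns in event time sequences. CIKM, 2017.
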